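# Sharp Performance Bounds on the Splitting Algorithm for Equally Likely Objects

Claude

*Autonomous unpublished manuscript*

**Summary.** One of $M$ equally likely objects is to be identified by binary tests of unit cost, drawn from a given collection. The splitting algorithm always applies a test that divides the remaining possibilities most evenly. Published bounds determine its worst-case ratio to the optimal expected cost only up to a constant factor. We show that this ratio is

$$\frac{2\ln M}{\ln\ln M+\ln\ln\ln M+2+\ln(2/\ln 2)+o(1)}.$$

We also consider problems whose optimal cost is at least $M^\alpha$, where $1/(L+1)<\alpha<1/L$ for a positive integer $L$. For these the worst-case ratio tends to the $L$-th term of the sequence $4,\ 25/4,\ 841/100,\ldots$ generated by $c\mapsto c+2+1/c$. Both results hold however ties are broken.

## Introduction

An optimal binary testing procedure is NP-hard to find [7], and the usual substitute is the greedy rule known as the *splitting algorithm*. Garey and Graham [6] showed that, for $M$ equally likely objects and tests of unit cost, this rule can lose a factor of order $\log M/\log\log M$. They asked how large the loss can be, what the best constant in their lower bound is, and how many objects are needed to force a loss greater than a given $t$. Li, Liang and Mussmann [9] settled the order of magnitude. They showed that it is $\log M/\log K_0$, where $K_0$ is the optimal cost.

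Working in the same setting, we obtain two sharp results. The first concerns the dependence on $K_0$. When $K_0$ is a power of $M$, the worst-case ratio is asymptotically a *step function* of $\log M/\log K_0$, and we find the height of every step. The second concerns the worst case over all problems with at most $M$ objects, for which we find three terms of an asymptotic expansion. It follows that the least number of objects that can force a ratio greater than $t$ is

$$\left(\Big(\frac{e}{\sqrt{\ln 2}}+o(1)\Big)\sqrt t\,\ln t\right)^{t}.$$

## Notation and Definitions

A *problem* consists of a set $\Theta$ of $M\ge2$ objects and a family $\mathcal T$ of subsets of $\Theta$, called *tests*, which separates every pair of objects. The unknown object $x$ is uniformly distributed on $\Theta$, and $\mathbf E$ denotes expectation over $x$. Applying $T$ reveals whether $x\in T$. A *procedure* is a binary tree of tests whose leaves are the objects. Its *cost* is the expected number of tests applied.

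Let $K_0$ be the optimal cost, so that $K_0\ge\log_2M$. Let $K^*$ and $K'$ be the least and greatest costs of procedures that the splitting algorithm can produce. Let $R^*(M)$ and $R'(M)$ be the maxima of $K^*/K_0$ and $K'/K_0$ over problems with at most $M$ objects. We write $R^*(M,k)$ and $R'(M,k)$ for the same maxima restricted to problems with $K_0\ge k$. Clearly $R^*\le R'$.

Our bounds involve the constants

$$\kappa=2+\ln(2/\ln2)=3.0596\ldots,\qquad c_0=1,\qquad c_{L+1}=c_L+2+1/c_L .$$

Thus $c_1=4$, $c_2=25/4$ and $c_3=841/100$. Since $c_L\ge2L+1$, summing the recurrence gives first $c_L=2L+O(\log L)$ and then $c_L=2L+\frac12\ln L+O(1)$.

For $S\subseteq\Theta$ with $|S|\ge2$, put

$$g(S)=\max_{T\in\mathcal T}\min\{|S\cap T|,|S-T|\},\qquad r(S)=|S|/g(S)\ge2 .$$

We call $r(S)$ the *imbalance* of $S$. When $S$ is the set of remaining possibilities, the splitting algorithm applies a test attaining $g(S)$. The sets that occur in the resulting procedure are its *nodes*. Any two nodes are nested or disjoint. The cost of the procedure is $\sum|S|/M$, summed over the internal nodes.

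Let $h(p)=-p\ln p-(1-p)\ln(1-p)$. For $r\ge2$ we have

$$1\le\ln r+1-1/r\le r\,h(1/r)\le\ln r+1. \tag{1}$$

Suppose $\Theta$ is partitioned into nodes, and let $P(x)$ be the part containing $x$. By the chain rule [2], the entropy of $P(x)$ in natural units is

$$\mathbf E\sum_{\text{nodes }S\supsetneq P(x)}h(1/r(S)). \tag{2}$$

Finally, fix an optimal procedure. Let $D(x)$ be the number of vertices on the path of $x$ in it, so that $\mathbf ED=K_0+1$. For $|S|\ge2$, the *spine* of $S$ is a root-to-leaf path of the optimal procedure that takes, at every test, an answer given by at least half of the whole set $S$. Let $\tau_S(x)$ be the number of vertices common to this spine and the path of $x$. Then $1\le\tau_S(x)\le D(x)$, and

$$|\{x\in S:\tau_S(x)=j\}|\le g(S)\qquad\text{for every }j. \tag{3}$$

Indeed, if the $j$-th vertex of the spine is a test, these objects all give the minority answer to it. If it is a leaf, there is at most one such object. Consequently, at most $t\,g(S)$ members of $S$ have $\tau_S\le t$, and

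$$\frac1{|S|}\sum_{x\in S}\tau_S(x)\ge\int_0^{r(S)}\Big(1-\frac t{r(S)}\Big)dt=\frac{r(S)}2. \tag{4}$$

In particular, $K_0\ge r(\Theta)/2-1$.

## Known Results

Garey and Graham [6] proved that $R^*(M)>\frac1{10}\lfloor\log_2M/\log_2\log_2M\rfloor$. They also proved $K'/K_0\le(2c+o(1))\ln M/\ln\ln M$ under the hypothesis that an optimal procedure never uses more than $c\log_2M$ tests. Without this hypothesis, bounds of order $\log M$ were given in [8] and [1]. Further examples with ratio of order $\log M/\log\log M$ appear in [8] and [3]. The closest earlier result is the following.

**Theorem** (Li, Liang and Mussmann [9]). For each $\varepsilon>0$ and all large $M$,

$$K'/K_0\le(4+\varepsilon)\frac{\ln M}{\ln K_0}.$$

For large $M$ and $\log_2M\le k\le M$, there is a problem with $K_0\le8k$ and $K'\ge k\ln M/(16\ln k)$.

These two bounds differ by a factor of about $512$.

From [9] we take the plan of treating nodes of small imbalance by entropy and comparing the other nodes with the optimal procedure. Counting arguments like (3) occur in both [6] and [9]. In [9] the comparison is made separately at each scale, using the theorem that the greedy algorithm for min sum set cover has ratio $4$ (see Feige, Lovász and Tetali [4]). That constant is our $c_1$. The smaller increments $c_{L+1}-c_L$ come from treating all scales together.

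## Lower Bounds

In both of our constructions the objects are arranged in *rows*, and those in each row are numbered $1,2,\ldots$. A *column* consists of all objects with a given number, and every subset of a column is a test. We may test the columns in order and then bisect the column containing $x$. Hence

$$K_0\le\tfrac12\mathbf E(\text{length of the row containing }x)+\log_2|\Theta|+2. \tag{5}$$

As in the examples of [6, 3, 9], we add further tests which are slightly better balanced and so divert the splitting algorithm.

**Theorem 1.** Fix an integer $L\ge1$, and let $k=k(M)$ satisfy $k/\log M\to\infty$ and $k/M^{1/L}\to0$. Then

$$R^*(M,k)\ge c_L-o(1).$$

*Proof.* Fix an integer $m\ge2$ and a rational $\beta\in(0,1)$. For $0\le j<L$, fix positive rationals $z_j(1),\ldots,z_j(m)$ with sum $m$, and put $\sigma_j(i)=z_j(1)+\cdots+z_j(i)$. We take $|\Theta|=GN^L$, where the integers $G$ and $N$ will be chosen later.

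We define nested *blocks*, each having a level and a scale. The set $\Theta$ is a block of level $0$ and scale $N$. A block $I$ of level $j<L$ and scale $b$ is divided into $m$ equal *layers* $I_1,\ldots,I_m$. The layer $I_i$ is divided into

$$\nu_i=\beta b/\sigma_j(i)$$

equal blocks of level $j+1$ and scale $b/z_j(i)$. These blocks are *children* of $I$. When $j=L-1$, the layer $I_i$ is also divided, without regard to its blocks, into rows of length $b/z_j(i)$. The tests are the blocks and the subsets of columns.

The numbers $\nu_i$ and the row lengths are fixed rational multiples of $N$. The sizes of the blocks of level $j$, and of their layers, are fixed rational multiples of $GN^{L-j}$. All the divisions can therefore be made exactly when $N$ and $G$ are multiples of a suitable fixed integer $N_0$.

By downward induction on $j<L$, the layer $I_i$ is a union of $|I|z_j(i)/(mb)$ rows, and $I$ is a union of $|I|/b$ rows. Thus $I_1\cup\cdots\cup I_i$ consists of $|I|\sigma_j(i)/(mb)$ rows. A child in $I_i$ has $|I|\sigma_j(i)/(\beta mb)$ objects. This exceeds the number of rows just counted, and it increases strictly with $i$.

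Suppose the current set $S$ consists of $I_1,\ldots,I_{i-1}$ and at least one child in $I_i$, with at least two children in all. Let $P\subseteq S$ be a child in $I_i$. Then $|P|\le|S|/2$, because $S-P$ contains either $I_1$ or another child of the same size. Apart from the children in $S\cap I_i$, every test either contains $S$ or meets $S$ in fewer than $|P|$ objects. The splitting algorithm is therefore forced to remove the children of $I$ one at a time, beginning with those in $I_m$ and ending with those in $I_1$. In particular, every block is a node.

While it removes the children in $I_i$, the current set has at least $(i-1)|I|/m$ objects. Put

$$A_j=\frac1m\sum_{i=1}^m\frac1{z_j(i)},\qquad B_j=\sum_{i=1}^m\frac{i-1}{m\,\sigma_j(i)}.$$

The nodes met in taking $I$ apart have total size at least $\beta b|I|B_j$. The expected scale of the level $j$ block containing $x$ is $NA_0\cdots A_{j-1}$, and the expected length of its row is $NA_0\cdots A_{L-1}$. Also $r(\Theta)=m\nu_m=\beta N$. By (4) and (5),

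$$K^*\ge\beta N\sum_{j<L}A_0\cdots A_{j-1}B_j,\qquad \frac{\beta N}2-1\le K_0\le\frac N2A_0\cdots A_{L-1}+\log_2|\Theta|+2 .$$

Let $N$ be the least multiple of $N_0$ with $\beta N/2-1\ge k$. Let $G$ be the greatest multiple of $N_0$ with $GN^L\le M$. The hypotheses on $k$ give $G\to\infty$ and $\log M=o(N)$. Hence

$$\liminf_{M\to\infty}R^*(M,k)\ge2\beta\sum_{j<L}\frac{B_j}{A_j\cdots A_{L-1}}. \tag{6}$$

By continuity, (6) remains true for $\beta=1$ and for positive real $z_j(i)$ with sum $m$.

Now choose $\gamma_j\in(0,1)$ and take $\sigma_j(i)=m(i/m)^{1+\gamma_j}$. Then $z_j(i)$ is the mean of $(1+\gamma_j)u^{\gamma_j}$ on $[(i-1)/m,\,i/m]$, so Jensen's inequality gives

$$A_j\le\int_0^1\frac{du}{(1+\gamma_j)u^{\gamma_j}}=\frac1{1-\gamma_j^2}.$$

As $m\to\infty$, we have $B_j\to\int_0^1u^{-\gamma_j}du=1/(1-\gamma_j)$. The left side of (6) is therefore at least

$$C_L=2\sum_{j<L}(1+\gamma_j)\prod_{j<i<L}(1-\gamma_i^2).$$

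These numbers satisfy $C_1=2(1+\gamma_0)$ and $C_{j+1}=(1-\gamma_j^2)C_j+2(1+\gamma_j)$. Take $\gamma_j=1/c_j$ for $j\ge1$, and let $\gamma_0\to1$. Since $(1-c^{-2})c+2(1+c^{-1})=c+2+c^{-1}$, induction gives $C_L\to c_L$. ∎

When $K_0$ is unrestricted, rows of a single length will be enough.

**Theorem 2.** As $M\to\infty$,

$$R^*(M)\ge\frac{2\ln M}{\ln\ln M+\ln\ln\ln M+\kappa+o(1)}.$$

We give the construction for a general row length, since we shall use it twice.

**Lemma 1.** For integers $b\ge3$ and $M\ge b^3$, there is a problem with at most $M$ objects for which

$$K^*\ge\frac{(b-1)(\ln M-4\ln b)}{1+\ln b},\qquad \frac{b-3}2\le K_0\le\frac b2+\log_2M+2 .$$

*Proof.* Take $m=\lfloor M/b\rfloor$ rows of length $b$. Starting from $\Theta$, divide any set of $s\ge b^2$ rows into a *small part* of $\lfloor s/b\rfloor+1$ rows and a remainder, and divide both recursively. The tests are the small parts and the subsets of columns.

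Consider one of the sets that are divided, with $s$ rows. Its small part is less than half of it and has more than $s$ objects. A column meets it in at most $s$ objects. Any other small part that splits it arises from a set of at most $s-b$ rows, and so has at most $\lfloor s/b\rfloor$ rows. The splitting algorithm must therefore follow the prescribed divisions.

Each division has imbalance at least $(1/b+1/b^2)^{-1}\ge b-1$. The undivided sets have fewer than $b^2$ rows, so they form a partition of entropy at least $\ln(m/b^2)\ge\ln M-4\ln b$. The bound on $K^*$ now follows from (1) and (2). The bounds on $K_0$ follow from (4) and (5). ∎

*Proof of Theorem 2.* Write $n=\log_2M$ and $\ell=\ln\ln M$, and take $b=\lceil2n\ell\rceil$. Lemma 1 gives

$$R^*(M)\ge\frac{2\,(1-O(\ell/n))\ln M}{(1+\ln b)(1+1/\ell)}.$$

The denominator equals $\ln b+2+o(1)=\ell+\ln\ell+\kappa+o(1)$. ∎

## Upper Bounds

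From now on we fix a problem with $M$ objects and a splitting procedure of cost $K'$. Our first bound holds for every $M$.

**Theorem 3.** For every integer $L\ge1$,

$$K'\le c_L(K_0+1)+(L+1)M^{1/(L+1)}.$$

Two lemmas are needed. The first combines the constraints (3), for all nodes at once, into one system of weights. The weights come from the process that Fujishige [5] uses to obtain the lexicographically optimal base of a polymatroid. We write $q(S)=\sum_{x\in S}q(x)$.

**Lemma 2.** There is a positive function $q$ on $\Theta$ such that $q(S)\le g(S)$ for every internal node $S$, and

$$\mathbf E(1/q)\le2(K_0+1).$$

*Proof.* Raise all weights from $0$ at unit speed. When an internal node $S$ reaches $q(S)=g(S)$, call it *saturated* and freeze the weights of all its members. Since $\Theta$ is an internal node, every weight is eventually frozen. The final weights are positive and satisfy the constraints.

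Fix $t>0$. The set $A=\{x:q(x)\le1/t\}$ is the union of the nodes saturated by time $1/t$, and the maximal such nodes are disjoint. By (3), each of them, say $S$, has at most $t\,g(S)=t\,q(S)$ members with $D\le t$. Thus

$$|\{x:D(x)>t\}|\ge|A|-t\,q(A)=\sum_x\max\{0,\,1-t\,q(x)\}.$$

Integrating over $t$ gives $\sum_xD(x)\ge\sum_x1/(2q(x))$. ∎

**Lemma 3.** Let $L\ge1$ be an integer and let $\rho\ge M^{1/(L+1)}$. The expected number $F$ of visited nodes with imbalance greater than $\rho$ satisfies

$$F\le c_L(K_0+1).$$

*Proof.* Call these nodes *lopsided*. At each lopsided node $S$, designate a child of size $g(S)$ as the small child. Follow $x$ down the splitting procedure. Let $Y$ be the sum of the imbalances of the lopsided nodes passed so far, and let $j$ be the number of them at which $x$ entered the small child. Each such entry divides the number of possibilities by more than $\rho$, so $j\le L$ throughout.

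Put $a_j=\sqrt{c_j/2}$, so that $a_{j+1}=a_j+1/(2a_j)$. Consider the potential $a_j\sqrt Y$, which starts at $0$ and changes only at lopsided nodes. At such a node, of imbalance $r$, the index $j$ increases with conditional probability $1/r$. With $u=\sqrt{Y+r}$, the expected increase of the potential is

$$a_j\big(u-\sqrt Y\big)+\frac u{2a_jr}\ \ge\ \frac{a_jr}{2u}+\frac u{2a_jr}\ \ge\ 1 .$$

Writing $Y$ now for its final value, we conclude that $F\le a_L\mathbf E\sqrt Y$.

For the weights of Lemma 2,

$$\mathbf E(qY)=\frac1M\sum_{S\text{ lopsided}}r(S)q(S)\le\frac1M\sum_{S\text{ lopsided}}|S|=F .$$

The Cauchy–Schwarz inequality now gives

$$F^2\le a_L^2\,\mathbf E(1/q)\,\mathbf E(qY)\le c_L(K_0+1)F .\qquad∎$$

*Proof of Theorem 3.* Apply Lemma 3 with $\rho=M^{1/(L+1)}$. Every internal node not counted there has $2\le r(S)\le\rho$, and hence $h(1/r(S))\ge(\ln\rho)/\rho$. By (2), applied to the partition into singletons, the expected number of such nodes visited is at most $\rho\ln M/\ln\rho=(L+1)\rho$. ∎

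**Corollary 1.** Let $M\to\infty$ and $k=k(M)$.

(a) If $k/M^{1/(L+1)}\to\infty$ and $k/M^{1/L}\to0$ for a fixed integer $L\ge1$, then $R^*(M,k)$ and $R'(M,k)$ both tend to $c_L$.

(b) If $\log_2M\le k\le M^{o(1)}$, then both are asymptotic to $2\ln M/\ln k$.

*Proof.* The bound of Theorem 3 increases with $M$, so it applies to problems with at most $M$ objects. Together with Theorem 1, this gives (a).

For (b), fix $\varepsilon\in(0,1)$ and take $L=\lfloor\ln M/((1-\varepsilon)\ln k)\rfloor$. Theorem 3 gives

$$R'(M,k)\le c_L(1+1/k)+(L+1)k^{-\varepsilon}=(2+o(1))L,$$

and $\varepsilon$ is arbitrary. The matching lower bound is Lemma 1 with $b=\lceil k\ln k\rceil$. ∎

To match Theorem 2 we must account for both terms $b/2$ and $\log_2M$ in Lemma 1. Inequality (4) accounts for the first. For the second, we show that large imbalances force the optimal procedure to spend nearly $\log_2M$ further tests, on average, after leaving the spines. This is so even though most nodes are far smaller than $\Theta$.

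**Theorem 4.** As $M\to\infty$,

$$R'(M)\le\frac{2\ln M}{\ln\ln M+\ln\ln\ln M+\kappa+o(1)}.$$

In what follows $M$ is large, and all estimates are uniform over problems with $M$ objects. Put

$$n=\log_2M,\qquad \ell=\ln\ln M,\qquad \rho=\exp(\ell^3),\qquad U=(1+\ell^{-2})\ln M .$$

Call an internal node *moderate* if its imbalance is at most $\rho$. We run the splitting procedure against a clock. A moderate node $S$ occupies a half-open time interval of length $h(1/r(S))$, and all other nodes take no time. Let $\Lambda(x)$ be the total time taken on $x$.

For $0\le t<\Lambda(x)$, let $S_t(x)$ be the node occupied at time $t$, and put $r_t=r(S_t)$ and $\tau_t=\tau_{S_t}(x)$. For $t\ge\Lambda(x)$, put $S_t=\{x\}$ and $r_t=\tau_t=0$. For each $t$ the sets $S_t$ partition $\Theta$, and the partitions become finer as $t$ increases. Finally, let $v_t=D-\tau_t\ge0$. By (4),

$$K_0+1\ge\tfrac12\mathbf Er_t+\mathbf Ev_t\qquad(t\ge0). \tag{7}$$

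**Lemma 4.** $\mathbf E\max\{0,\Lambda-U\}=o(1/\rho)$.

*Proof.* Put $\mu=\ell^{-5}$ and $\mu'=\mu(1-\ell^{-2}/2)$. When $x$ passes from a node $S$ to its child $S^+$, let $\xi=\ln(|S|/|S^+|)\ge0$. The values of $\xi$ along any path sum to $\ln M$.

At a moderate node we have $\xi\le\ell^3$, and $\xi$ has conditional mean $\eta=h(1/r(S))$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

$$\mathbf E(e^{-\mu\xi}\mid S)\le1-\mu\eta+\tfrac12\mu^2\ell^3\eta\le e^{-\mu'\eta}.$$

At other nodes $e^{-\mu\xi}\le1$ and no time passes. Successive conditioning gives $\mathbf E\exp(\mu'\Lambda-\mu\ln M)\le1$. By Markov's inequality,

$$\int_U^\infty\Pr(\Lambda>t)\,dt\le\frac{\exp(\mu\ln M-\mu'U)}{\mu'}\le2\ell^5\exp\Big(-\frac{\ln M}{3\ell^7}\Big).$$

This is $o(1/\rho)$, because $\ln M=e^\ell$. ∎

**Lemma 5.** Fix $0<\varepsilon<1/15$, and suppose that $K'\le n^4$. Put

$$V=\frac1U\int_0^U\mathbf Ev_t\,dt,\qquad \pi=\frac1U\int_0^U\Pr(r_t\ge n/\varepsilon^2)\,dt .$$

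Then, for large $M$,

$$V\ge(1-15\varepsilon)\pi n+\varepsilon n .$$

*Proof.* We first show that, for every $t\ge0$,

$$\mathbf E\min\{v_t,n\}\ge n-t/\ln2-O(\ell). \tag{8}$$

Let $H$ denote entropy in bits. Apply (2) to the partition into the sets $S_t$. On each path, the moderate nodes above $S_t$ contribute at most $t$. The other nodes contribute at most $K'h(1/\rho)=o(1)$ in expectation. Thus $H(S_t)\le t/\ln2+o(1)$. Also, $\tau_t$ is a nonnegative integer with mean at most $K_0+1$. Comparison with the geometric distribution gives $H(\tau_t)\le\log_2(e(K_0+2))=O(\ell)$.

Let $Z$ indicate whether $v_t\le n$. Given $S_t$ and $\tau_t$, either $x$ is already determined, or we know the first vertex of its path that lies off the spine. In the latter case the remaining answers in the optimal procedure form a prefix code for $x$, of length at most $v_t$. We use this code when $v_t\le n$, and the trivial entropy bound $n$ otherwise. This gives

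$$H(x\mid S_t,\tau_t,Z)\le\mathbf E\min\{v_t,n\}.$$

Since $H(x)=n$ and $H(Z)\le1$, (8) follows. Averaging (8) over $[0,U]$ yields

$$V\ge n/2-o(n)\ge n/3. \tag{9}$$

Next we compare the spines at two different times. Choose $u\in[0,\varepsilon U]$ to minimize the step function $\mathbf Ev_u$, and let $t\ge\varepsilon U$. Consider a part $S$ at time $t$ with $r(S)\ge n/\varepsilon^2$. Let $S'\supseteq S$ be the part containing it at time $u$, and let $j$ be the number of vertices common to the spines of $S$ and $S'$.

Call $x\in S$ *exceptional* if $j<\tau_t(x)\le j+n/\varepsilon$. By (3), at most $g(S)n/\varepsilon\le\varepsilon|S|$ members of $S$ are exceptional. We claim that every other member satisfies

$$v_t+\varepsilon v_u\ge\min\{v_u,n\}. \tag{10}$$

If $\tau_t(x)\le\tau_u(x)$, then $v_t\ge v_u$ and (10) holds. Otherwise the path of $x$ leaves the spine of $S'$ while still following the spine of $S$. Then $\tau_u(x)=j<\tau_t(x)$. As $x$ is not exceptional,

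$$v_u=D-j\ge\tau_t-j>n/\varepsilon,$$

and (10) holds again.

By (8), we have $\mathbf E(n-\min\{v_u,n\})\le2\varepsilon n$ for large $M$. The left side of (10) is nonnegative for every object. Summing (10) over all the parts $S$ considered, we therefore get

$$\mathbf Ev_t+\varepsilon\,\mathbf Ev_u\ge n\Pr(r_t\ge n/\varepsilon^2)-3\varepsilon n\qquad(t\ge\varepsilon U).$$

By the choice of $u$,

$$V\ge\varepsilon\,\mathbf Ev_u+\frac1U\int_{\varepsilon U}^U\mathbf Ev_t\,dt\ge\frac1U\int_{\varepsilon U}^U(\mathbf Ev_t+\varepsilon\,\mathbf Ev_u)\,dt\ge\pi n-4\varepsilon n. \tag{11}$$

Adding $15\varepsilon$ times (9) to $1-15\varepsilon$ times (11) proves the lemma. ∎

*Proof of Theorem 4.* For any constant $C$, the function $2\ln M/(\ell+\ln\ell+C)$ is eventually increasing and unbounded. It is therefore enough to consider problems with exactly $M$ objects.

Theorem 3, with $L=\lfloor\ln M/(2\ln n)\rfloor$, gives

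$$K'\le(1+o(1))\frac{\ln M}{\ell}K_0+n^3 .$$

If $K_0\ge n^3$, this is stronger than the bound we want. Otherwise it gives $K'\le n^4$, so that Lemma 5 applies.

Fix $0<\varepsilon<1/15$, and put $n'=(1-15\varepsilon)n$. Define

$$W(r)=\begin{cases}r+2\varepsilon n,&0\le r<n/\varepsilon^2,\\ r+2\varepsilon n+2n',&r\ge n/\varepsilon^2.\end{cases}$$

By (7) and Lemma 5,

$$\int_0^U\mathbf EW(r_t)\,dt\le2U(K_0+1). \tag{12}$$

Let

$$Q=\ln(2n'\ell)+2-1/n=\ell+\ln\ell+\kappa+\ln(1-15\varepsilon)-1/n .$$

We claim that, for large $M$,

$$W(r)\,h(1/r)\ge Q\qquad\text{for all }r\ge2. \tag{13}$$

We use (1) in each of three ranges.

If $r\ge n/\varepsilon^2$, then $\ln r\ge\ell$, and

$$W(r)h(1/r)\ge\ln r+1-1/n+2n'\ell/r\ge Q,$$

because $\ln r+a/r\ge\ln a+1$ for all $a>0$.

If $n/\ell^2\le r<n/\varepsilon^2$, the product is at least $(1+2\varepsilon^3)(\ell-2\ln\ell)$. If $2\le r<n/\ell^2$, it is at least $2\varepsilon\ell^2$. Both quantities eventually exceed $Q=\ell+O(\ln\ell)$. This proves (13).

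The number of moderate nodes visited by $x$ is $\int_0^{\Lambda}dt/h(1/r_t)$. By (12) and (13), the part of this integral with $t\le U$ has expectation at most $2U(K_0+1)/Q$. The integrand is at most $\rho$ by (1), so Lemma 4 shows that the rest has expectation $o(1)$. By Lemma 3, with $L=\lfloor\ln M/\ell^3\rfloor$, the internal nodes that are not moderate contribute $O(K_0\ln M/\ell^3)$. Since $K_0\ge n$,

$$\frac{K'}{K_0}\le\frac{2\ln M}Q\big(1+O(\ell^{-2})\big)=\frac{2\ln M}{\ell+\ln\ell+\kappa+\ln(1-15\varepsilon)+o(1)}.$$

As $\varepsilon$ may be taken arbitrarily small, the theorem follows. ∎

**Corollary 2.** Both $R^*(M)$ and $R'(M)$ are equal to

$$\frac{2\ln M}{\ln\ln M+\ln\ln\ln M+\kappa+o(1)}.$$

If $M(t)$ is the least $M$ with $R^*(M)>t$, then $M(t)^{1/t}\sim e\sqrt{t/\ln2}\,\ln t$ as $t\to\infty$.

*Proof.* The first assertion combines Theorems 2 and 4. For $M=M(t)$ we have $R^*(M-1)\le t<R^*(M)$, and hence

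$$\ln M=\tfrac t2\,(\ell+\ln\ell+\kappa+o(1)).$$

Taking logarithms gives $\ell=\ln(t/2)+\ln\ell+o(1)$, and so $\ln\ell=\ln\ln t+o(1)$. Substituting these back, we obtain

$$\frac{\ln M}t=\tfrac12\ln t+\ln\ln t+1-\tfrac12\ln\ln2+o(1).\qquad∎$$

## Concluding Remarks

For equally likely objects and binary tests of unit cost, the constant $1/10$ in the lower bound of [6] can be raised asymptotically to $2$, and no further. The upper bound of [6] needs neither its hypothesis on the depth nor its factor $c$. Among problems with $K_0\ge M^\alpha$, the limiting worst-case ratio is $4$ for $1/2<\alpha<1$, it is $25/4$ for $1/3<\alpha<1/2$, and so on.

Two boundary cases are left open. Corollary 1 does not describe the passage from $c_L$ to $c_{L-1}$ when $K_0$ is a constant multiple of $M^{1/L}$. Also, our examples for Theorem 2 have $K_0$ of order $\log M\log\log M$. We have not determined the best leading constant when $K_0$, or the depth of an optimal procedure, is at most $c\log_2M$ for a fixed $c$.
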